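\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\tg}{\tilde g^{\epsilon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Accuracy Bound for Differentially Private Weighted Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analysts who release causal estimates under differential privacy need to know how much the added noise changes their inferences. For weighted average treatment effects with binary outcomes, Guha and Reiter give a large-sample tail bound on the Kullback--Leibler divergence between a private and a non-private normal distribution. We show that their theorem, as stated, has a three-line proof: its bound eventually exceeds one. Under their fixed-parameter asymptotics no informative bound is possible, because the probability in question tends to one. We also give a short proof of an informative, finite-sample form of the inequality. It recovers their constants when the variance is treated as fixed, as it is in their argument. The main step is to project the noisy statistic onto the support of the prior.
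\end{abstract}
\noindent\emph{Keywords:} Causal; Divergence; Laplace; Posterior; Privacy.

\section{Introduction}

The outcome in a causal study is often a yes-or-no fact that participants want kept secret, such as a diagnosis or the loss of a job. Differential privacy \citep{dmns} limits what a published treatment effect can reveal about such facts. It does so by adding noise, which raises the question of how far the private inference lies from the non-private one.

Several private treatment effect estimators are available for observational data. \citet{lee} privatize inverse probability weighting. \citet{lebeda} aggregate nuisance models fitted on separate folds. \citet{stewardson} use blocking on the propensity score. Our subject is the method of \citet{gr}, hereafter GR, which combines the subsample and aggregate technique of \citet{nrs} with Bayesian post-processing. Its main accuracy result is GR's Theorem 3.5, a tail bound for a Kullback--Leibler divergence. The only proof we know is the original one. It uses almost sure limits over three strata of propensity scores, an asymptotic variance calculation based on \citet{li}, a variance comparison attributed to \citet{imbens}, and separate bounds on three parts of the divergence.

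In this article, we prove that theorem without any of these steps. The variance $V$ in the bound has order $1/n$, and this alone makes the inequality true for large $n$. Since such a proof says nothing about accuracy, we also prove a finite-sample inequality that does not rely on $V$ being small. It needs one short lemma, and it yields GR's bound when $V$ is held fixed.

From GR we keep the formula for the divergence between normal distributions and the division of an error into three equal parts. Moving a noisy output to the nearest feasible value is a standard device; see, for example, \citet{liu}. The posterior for a Laplace likelihood with a flat prior is discussed by \citet{kazan}. No result of these papers is assumed in our proofs.

Section \ref{sec:review} sets out the estimator. Section \ref{sec:theory} proves the theorem and its finite-sample form, and then shows that several stronger readings are false. Section \ref{sec:conc} offers closing comments. The appendix proves two supplementary results, neither of which is needed for the theorems.

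\section{Review of the WATE and Its Private Estimator}\label{sec:review}

We define the estimand in Section \ref{sec:wate} and the algorithm in Section \ref{sec:alg}, following GR's notation where possible.

\subsection{Overview of the WATE}\label{sec:wate}

The data $\bD$ consist of $n$ independent copies of $(y,\bx,z)$. Here $\bx$ is a vector of covariates, $z\in\{0,1\}$ is the treatment, and $y=y(z)\in\{0,1\}$ is the observed potential outcome. The pair $(y(0),y(1))$ is independent of $z$ given $\bx$, and the propensity score $e(\bx)=P(z=1\mid\bx)$ lies in $(0,1)$. Let $t(\bx)$ be $1$, $e(\bx)$ or $1-e(\bx)$, according as the target is the whole population, the treated or the controls. The weighted average treatment effect (WATE) is
\[
\tau=E[t(\bx)\{y(1)-y(0)\}]/E[t(\bx)]\in[-1,1].
\]
With $v_j(\bx)=\mathrm{Var}\{y(j)\mid\bx\}$, equation (4) of GR defines
\begin{equation}\label{eq:V}
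V=\frac{\sigma^2}{n},\qquad
\sigma^2=\frac{1}{\{E[t(\bx)]\}^2}\,
E\left[t(\bx)^2\left\{\frac{v_1(\bx)}{e(\bx)}+\frac{v_0(\bx)}{1-e(\bx)}\right\}\right].
\end{equation}
The non-private reference distribution is $g=N(\tau,V)$. This presupposes $0<\sigma^2<\infty$.

\subsection{Overview of the Private Algorithm}\label{sec:alg}

The records are split, independently of their values, into blocks $\bD_1,\dots,\bD_M$ of sizes $n_1,\dots,n_M$. Put $n_*=\min_m n_m$. Within each block, fitted scores $\hat e_i$ are truncated to values $e_i^T\in[a,1-a]$, where $0<a<1/2$ is fixed. Let $t_i$ be the corresponding choice among $1$, $e_i^T$ and $1-e_i^T$, and let $w_{1i}=t_i/e_i^T$ and $w_{0i}=t_i/(1-e_i^T)$. With sums over $\bD_m$, set
\begin{align}
\hat\tau_m^T&=\frac{\sum w_{1i}z_iy_i}{\sum w_{1i}z_i}
-\frac{\sum w_{0i}(1-z_i)y_i}{\sum w_{0i}(1-z_i)},\label{eq:tauhat}\\
\hat V_m^T&=\frac{\sum t_i^2\{v_1(\bx_i)/e_i^T+v_0(\bx_i)/(1-e_i^T)\}}{(\sum t_i)^2}.\label{eq:Vhat}
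\end{align}
The $v_j$ may be replaced by estimates in $[0,1/4]$. If a block lacks one treatment group, $\hat\tau_m^T$ may be any value in $[-1,1]$. Let $\bar\tau^T$ and $\bar V^T$ be the averages of \eqref{eq:tauhat} and \eqref{eq:Vhat} over the blocks.

A fraction $\pi\in(0,1)$ of the privacy budget $\epsilon>0$ goes to the variance. The algorithm adds independent centered Laplace noise to $\bar\tau^T$ and $\bar V^T$, with respective scales
\[
b_1=\frac{2}{M\epsilon(1-\pi)},\qquad b_2=\frac{s}{M\epsilon\pi}.
\]
The analyst then draws $\bar\tau$ and $\bar V$ from the posteriors given by these Laplace likelihoods and uniform priors on $[-1,1]$ and $[0,B]$. The private distribution is $\tg=N(\bar\tau,\bar V)$.

GR choose $s$ and $B$ from a sensitivity bound, and both choices are at most $1/(2a^2n_*)$. We leave $s,B>0$ as parameters. Throughout, conditioning on $\bD$ includes the partition and the block estimates.

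\section{Theoretical Study of the Accuracy Bound}\label{sec:theory}

GR work under two assumptions as $n\to\infty$.

\medskip
\textbf{(A1)} The smallest block size $n_*$ tends to infinity.

\textbf{(A2)} In each block, the fraction of scores changed by truncation tends to zero.

\medskip\noindent
For $c>0$, we write their bound as a function of the variance,
\[
\beta(v)=2\exp\left(-\frac{M\epsilon(1-\pi)\sqrt{2vc}}{6\sqrt3}\right)
+4\exp\left(-\frac{M\epsilon\pi vc}{9}\right).
\]
The following is GR's Theorem 3.5. We do not need (A2), and we allow $M$ to vary with $n$.

\begin{theorem}\label{thm:main}
Fix $\epsilon$, $\pi$ and $c>0$. Under (A1), for all sufficiently large $n$,
\begin{equation}\label{eq:main}
P(KL(\tg,g)>c)\le\beta(V).
\end{equation}
\end{theorem}

\begin{proof}
Since $n\ge Mn_*$, \eqref{eq:V} gives $MV\le\sigma^2/n_*$. By (A1), eventually $n_*\ge\epsilon\pi\sigma^2c/9$. From then on $M\epsilon\pi Vc/9\le1$, so $\beta(V)\ge4\exp(-1)>1$.
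\end{proof}

This completes the proof of the theorem as stated, and shows that it is vacuous. GR's argument, however, treats $V$ as a constant while $n$ grows, and then $\beta(V)$ can be small. We next prove the inequality in a form that covers this reading.

\subsection{A Finite-Sample Form of the Bound}

One lemma handles both the mean and the variance.

\begin{lemma}\label{lem:post}
Let $I$ be a compact interval of positive length, and let $Y=q+\eta$, where $q\in\mathbb R$ and $\eta\sim\mathrm{Laplace}(0,b)$. Given $Y$, draw $\bar\theta$ from the density on $I$ proportional to $\exp(-|u-Y|/b)$. If $\theta\in I$, $r>0$ and $|q-\theta|\le r/3$, then
\[
P(|\bar\theta-\theta|>r)\le2\exp\{-r/(3b)\}.
\]
\end{lemma}

\begin{proof}
Let $Y^*$ be the point of $I$ nearest to $Y$. For every $u\in I$,
\begin{equation}\label{eq:proj}
|u-Y|=|u-Y^*|+|Y^*-Y|.
\end{equation}
Taking $u=\theta$ gives $|\theta-Y^*|\le|\theta-Y|\le|\eta|+r/3$. Hence
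\[
|\bar\theta-\theta|\le|\bar\theta-Y^*|+|\eta|+r/3.
\]
The variable $|\eta|$ is exponential with mean $b$. By \eqref{eq:proj}, the density of $\bar\theta$ is proportional to $\exp(-|u-Y^*|/b)$ on $I$. So, given $Y$ and the side of $Y^*$ on which $\bar\theta$ falls, $|\bar\theta-Y^*|$ has this same exponential law, conditioned not to exceed the distance to that end of $I$. Such conditioning only lowers upper tail probabilities. Thus each of $|\bar\theta-Y^*|$ and $|\eta|$ exceeds $r/3$ with probability at most $\exp\{-r/(3b)\}$.
\end{proof}

The proof also works if the posterior uses a scale smaller than $b$, as happens for the variance in GR's displayed Algorithm 1.

\begin{theorem}\label{thm:finite}
Let $\mu\in[-1,1]$, $0<v\le B$ and $c>0$. Put $r_1=\sqrt{vc}$ and $r_2=v\min\{c,1/2\}$. For every $n$ and every data set with
\begin{equation}\label{eq:close}
|\bar\tau^T-\mu|\le r_1/3,\qquad|\bar V^T-v|\le r_2/3,
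\end{equation}
we have
\begin{equation}\label{eq:finite}
P\big(KL(\tg,N(\mu,v))>c\mid\bD\big)\le
2\exp\left(-\frac{M\epsilon(1-\pi)r_1}{6}\right)
+2\exp\left(-\frac{M\epsilon\pi r_2}{3s}\right).
\end{equation}
If $s\max\{1,2c\}\le3$, the right side is at most $\beta(v)-2\exp(-M\epsilon\pi vc/9)$.
\end{theorem}

\begin{proof}
With $h=\bar V/v$, the divergence between the two normal distributions satisfies
\begin{equation}\label{eq:KL}
2KL(\tg,N(\mu,v))=\frac{(\bar\tau-\mu)^2}{v}+(h-1-\log h).
\end{equation}
If $|\bar\tau-\mu|\le r_1$, the first term is at most $c$. If $|\bar V-v|\le r_2$, then $|h-1|\le1/2\le h$, and $\log(1/h)\le1/h-1$ gives
\[
h-1-\log h\le(h-1)^2/h\le|h-1|\le c.
\]
So a divergence above $c$ requires $|\bar\tau-\mu|>r_1$ or $|\bar V-v|>r_2$. Applying Lemma \ref{lem:post} to each event proves \eqref{eq:finite}. The last claim follows from $r_1\ge\sqrt{2vc/3}$ and $r_2=vc/\max\{1,2c\}\ge svc/3$.
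\end{proof}

For GR's choice of $s$, (A1) gives $s\to0$. The condition $s\max\{1,2c\}\le3$ therefore holds for every $c>0$ once $n$ is large.

\begin{corollary}\label{cor}
Fix $M$, $\epsilon$, $\pi$ and $c>0$, and suppose $s\max\{1,2c\}\le3$.
\begin{enumerate}
\item[(i)] Let $V>0$ be a constant, in place of \eqref{eq:V}, with $V\le B$. Apply the noise and posterior steps to any statistics with $\bar\tau^T-\tau\to0$ and $\bar V^T-V\to0$ in probability. Then \eqref{eq:main} holds for all sufficiently large $n$.
\item[(ii)] For every $n$ and every data set with $0<\bar V^T\le B$,
\[
P\big(KL(\tg,N(\bar\tau^T,\bar V^T))>c\mid\bD\big)\le\beta(\bar V^T).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $(\mu,v)=(\tau,V)$. The probability that \eqref{eq:close} fails tends to zero. It is eventually below the positive constant $2\exp(-M\epsilon\pi Vc/9)$, which Theorem \ref{thm:finite} leaves to spare. For (ii), take $(\mu,v)=(\bar\tau^T,\bar V^T)$, so that \eqref{eq:close} is automatic.
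\end{proof}

Part (i) is the fixed-variance reading of GR's theorem. Part (ii) applies to the algorithm itself and isolates the effect of the privacy noise; its bound tends to zero as $\epsilon\to\infty$.

The argument also repairs two steps of the original proof. That proof assigns a Laplace tail to the distance between the posterior draw and the noisy statistic, without allowing for the statistic to fall outside the support of the prior. It also uses $|\log h|\le|h-1|$, which is false for $0<h<1$.

Most of GR's appendix is spent on the two limits in part (i). For completeness, we give a short proof of these as well. GR's calculation takes the fitted scores to be the true ones, and a weaker condition suffices.

\begin{lemma}\label{lem:cons}
Let $M$ be fixed and let $V$ be given by \eqref{eq:V}. Assume (A1), (A2), and that $n_m^{-1}\sum_{i\in\bD_m}|\hat e_i-e(\bx_i)|\to0$ in probability for each $m$. Then $\bar\tau^T-\tau\to0$ and $\bar V^T-V\to0$ in probability.
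\end{lemma}

We prove Lemma \ref{lem:cons} in the appendix. The second limit holds only because both terms vanish, so the lemma does not justify treating the variance in \eqref{eq:V} as a constant.

\subsection{Limits on Stronger Statements}

One might hope to replace $\beta(V)$ by an informative large-sample bound, to make \eqref{eq:main} uniform in $\epsilon$, or to drop the condition on $s$. None of these is possible.

\begin{proposition}\label{prop}
Let $V$ be given by \eqref{eq:V}.
\begin{enumerate}
\item[(i)] For every $n$, $P(KL(\tg,g)\le c)\le\{2+M\epsilon(1-\pi)\}\sqrt{2Vc}$. In particular, for fixed $M$, $\epsilon$, $\pi$ and $c$, the left side of \eqref{eq:main} tends to one.
\item[(ii)] Suppose all four values of $(z,y)$ have positive probability. Fix $n$, $M$, $\pi$ and $c$ with $n_*\ge2$ and $2Vc<1$. Then \eqref{eq:main} fails for all sufficiently large $\epsilon$.
\item[(iii)] Fix $s$, $M$, $\pi$ and a data set with $0<\bar V^T\le B$. For each sufficiently large $c$, the inequality in Corollary \ref{cor}(ii) fails for all sufficiently large $\epsilon$.
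\end{enumerate}
\end{proposition}

The proof is in the appendix. Part (i) agrees with the analysis of \citet{smith}, in which the number of blocks must grow faster than $\sqrt n/\epsilon$ for the noise to be negligible beside the sampling error.

\section{Concluding Remarks}\label{sec:conc}

GR's inequality is true as stated, but it does not show that $KL(\tg,g)$ becomes small. With $M$ and $\epsilon$ fixed, the privacy noise keeps its size while $g$ concentrates, and the divergence tends to infinity in probability. The useful content of the bound is in Theorem \ref{thm:finite}, which measures the cost of the noise and the posterior draw at any sample size. These findings concern accuracy only and have no bearing on the privacy guarantee. We have treated the posterior draws as exact, as GR's theory does, and have not studied Monte Carlo error.

\section{Appendix}

Here we prove the two supplementary results of Section \ref{sec:theory}.

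\subsection{Proof of Lemma \ref{lem:cons}}

Fix a block and let $d_m=n_m^{-1}\sum|e_i^T-e(\bx_i)|$. Truncation changes a score by at most one, so (A2) and the assumption on $\hat e_i$ give $d_m\to0$ in probability. Also, $d_m$ is at least the average distance from $e(\bx_i)$ to $[a,1-a]$. By the law of large numbers this distance has mean zero, so $e(\bx)\in[a,1-a]$ almost surely.

On $[a,1-a]$ the weights are bounded Lipschitz functions of the score. Replacing $e_i^T$ by $e(\bx_i)$ therefore changes each of the four sums in \eqref{eq:tauhat} by $O(n_md_m)$. Divide these sums by $n_m$. By the law of large numbers and the conditional independence of $z$ and $(y(0),y(1))$, the numerators converge in probability to $E[t(\bx)y(1)]$ and $E[t(\bx)y(0)]$. Both denominators converge to $E[t(\bx)]>0$. Thus $\hat\tau_m^T\to\tau$, and so $\bar\tau^T\to\tau$, in probability.

In \eqref{eq:Vhat}, the expression in braces is at most $1/(2a)$, and $a\le t_i\le1$. Hence $0\le\hat V_m^T\le1/(2a\sum t_i)\le1/(2a^2n_m)$. Both $\bar V^T$ and $V$ therefore tend to zero. \qed

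\subsection{Proof of Proposition \ref{prop}}

Both terms on the right of \eqref{eq:KL} are nonnegative, so each is a lower bound for twice the divergence.

For (i), \eqref{eq:proj} shows that the posterior density of $\bar\tau$ is proportional to $\exp(-|u-Y^*|/b_1)$ for some $Y^*\in[-1,1]$. The support contains an interval of length one with endpoint $Y^*$. The normalizing integral is thus at least
\[
b_1\{1-\exp(-1/b_1)\}\ge b_1/(1+b_1),
\]
and the density is at most $1+1/b_1$. The event $KL(\tg,g)\le c$ confines $\bar\tau$ to an interval of length $2\sqrt{2Vc}$. Multiplying the two bounds gives the claim.

For (ii), there is positive probability that every block contains both treatment groups and $y_i=z_i$ for all $i$. Then $\bar\tau^T=1$. Likewise $\bar\tau^T=-1$ with positive probability. Hence the event $|\bar\tau^T-\tau|\ge1$ has a probability $p>0$ that does not depend on $\epsilon$. By Lemma \ref{lem:post} with $\theta=q=\bar\tau^T$, we have $\bar\tau-\bar\tau^T\to0$ in probability as $\epsilon\to\infty$. Since $2Vc<1$, the left side of \eqref{eq:main} has lower limit at least $p$. The right side tends to zero.

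For (iii), put $v=\bar V^T$ and $\delta=\exp(-2c-1)$. If $\bar V<\delta v$, then $h-1-\log h>2c$, so the divergence exceeds $c$. The noisy variance is negative with probability $\exp(-v/b_2)/2$. In that case $\bar V$ is exponential with mean $b_2$, conditioned to be at most $B$. It then falls below $\delta v$ with probability at least $1-\exp(-\delta v/b_2)$, which exceeds $1/2$ for large $\epsilon$. For such $\epsilon$,
\[
P\big(KL(\tg,N(\bar\tau^T,v))>c\mid\bD\big)\ge\tfrac14\exp(-M\epsilon\pi v/s).
\]
This rate of decay in $\epsilon$ does not involve $c$. Once $c$ is large enough, both terms of $\beta(v)$ decay at a strictly faster exponential rate. \qed

\end{document}
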